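\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\textbf{#1}}

\begin{document}

\begin{center}
{\bf Stable degeneracy of the Weierstrass condition and generalized minimizers with infinitely many corners in variational problems with and without delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\emph{We decide whether the solutions of a typical smooth nonconvex variational problem are piecewise smooth. Solutions are understood as generalized curves with bounded velocities. For the problem with a delay in the state and in the velocity the answer is negative in every dimension, and for the classical problem without delay it is negative in every dimension $n\ge2$. In these cases we construct a $C^2$-open set of smooth integrands and an open set of boundary data for which a global minimizer exists and every global minimizer has infinitely many corners. The corners accumulate at a point where the Weierstrass condition degenerates at three velocities. Near this point their density is comparable to $1/|M|$, where $M=0$ is the equality-type necessary condition for such a degeneracy. In the one remaining case, the scalar problem without delay, the answer is positive: for a residual set of smooth integrands, all strong local minima are piecewise smooth.}

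\section{Introduction and problem statement}

The object of this paper is the variational problem with delay
\begin{equation}\label{1.1}
S(x(\cdot))=\int_{t_0}^{t_1}L(t,x(t),x(t-h),\dot x(t),\dot x(t-h))\,dt\to\min,
\end{equation}
\begin{equation}\label{1.2}
x(t)=\varphi(t),\quad t\in[t_0-h,t_0],\qquad x(t_1)=x_1\in\R^n,
\end{equation}
where $t_1-t_0>h>0$, together with the classical problem
\begin{equation}\label{1.3}
S(x(\cdot))=\int_{t_0}^{t_1}L(t,x(t),\dot x(t))\,dt\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1 .
\end{equation}
The functions $L$ and $\varphi$ are smooth, that is, of class $C^\infty$. No convexity is assumed. We write $y(t)=x(t-h)$, and $KC^1$ stands for the continuous, piecewise $C^1$ functions. The norm $\|\cdot\|_{C^k}$ is the supremum of all derivatives of order at most $k$ over the whole domain.

We use the notation of the method of steps. For $s\in I:=(t_0,t_0+h)$ let $N$ be the number of points $s,s+h,\dots$ in $(t_0,t_1)$. The interval $I$ splits into at most two \emph{step intervals} on which $N$ is constant. Put $d=nN$,
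\[
X(s)=(X^{(1)},\dots,X^{(N)})=(x(s),\dots,x(s+(N-1)h))\in\R^d,
\]
\begin{equation}\label{1.4}
\cL(s,X,V)=\sum_{k=1}^N L\bigl(s+(k-1)h,X^{(k)},X^{(k-1)},V^{(k)},V^{(k-1)}\bigr),
\end{equation}
where $X^{(0)}=\varphi(s-h)$ and $V^{(0)}=\dot\varphi(s-h)$. For problem \eqref{1.3} put $I=(t_0,t_1)$, $N=1$ and $\cL=L$.

A nonconvex problem may have no ordinary solution, so we work with Young's generalized curves [13, 15]. A \emph{generalized curve} consists of a Lipschitz function $x(\cdot)$ satisfying the boundary conditions and a measurable family of probability measures $\sigma_s$ on $\R^d$, $s\in I$, with uniformly bounded supports, such that $\dot X(s)=\av V$ almost everywhere. Here $\av\cdot$ is the integral with respect to $\sigma_s(dV)$. The value of the functional is
\[
S(x,\sigma)=\int_I\av{\cL(s,X(s),V)}\,ds .
\]
An ordinary function corresponds to $\sigma_s=\delta_{\dot X(s)}$. A \emph{minimizer} gives $S$ its least value among all generalized curves. A \emph{strong local minimum} does so among those whose $x(\cdot)$ lies in a uniform neighbourhood of the given one.

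An \emph{arc} is an interval on which $\sigma_s$ is almost everywhere a finite sum $\sum\lambda_i(s)\delta_{V_i(s)}$ with smooth $\lambda_i,V_i$. A \emph{corner} is a point at which the derivative has two different one-sided limits. A corner $s$ of $X$ gives a corner of $x$ at one or more of the points $s+kh$.

The following facts are known.

(a) Each generalized curve is a uniform limit of admissible functions from $KC^1$, with convergence of the values of $S$ [13, 15]. Hence a minimizer in the class $KC^1$ is a minimizer in the above sense.

(b) A strong local minimum has, on each step interval, a Lipschitz momentum $P(s)$ satisfying the Euler equation and the Weierstrass condition
\begin{equation}\label{1.5}
\dot P=\av{\cL_X},\qquad \operatorname{supp}\sigma_s\subset Z(s):=\operatorname*{Argmin}_{V\in\R^d}\bigl[\cL(s,X(s),V)-P(s)\cdot V\bigr]
\end{equation}
almost everywhere (see Lemma 2.1). We call the elements of $Z(s)$ \emph{contact velocities}. The Weierstrass condition \emph{degenerates} when there are several of them.

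(c) Degeneracy brings further necessary conditions. For three velocities $V_0,V_1,V_2$ put $a_i=\cL_X(s,X,V_i)$ and
\begin{equation}\label{1.6}
M=(a_1-a_0)\cdot(V_2-V_0)-(a_2-a_0)\cdot(V_1-V_0).
\end{equation}
Mardanov, Melikov and Hajiyeva [10, Theorem 5.1], extending [11], considered an ordinary strong local minimum with $V_0=\dot X$, where $V_1,V_2$ arise by adding $\xi$ and $\frac{\lambda}{\lambda-1}\xi$, $0<\lambda<1$, to one block of $V_0$. By comparing a variation with its mirror image, they proved that $M=0$ if these are contact velocities on an interval. Under stronger smoothness assumptions they also treated degeneracy at one point. For a mixture of three velocities, $M=0$ is the condition of Goh [7].

Conditions such as (c) reject an extremal, but they do not say what replaces it. They also suggest that a triple degeneracy is an accident which a small change of the data removes; compare the generic absence of minimizing singular trajectories in [5]. One would then expect the solution of a typical problem to consist of finitely many arcs.

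Solutions with infinitely many switchings have been known in optimal control since Fuller [6]. His example rests on a singular arc of second order, and it persists under perturbations that respect this structure [16]. Kupka [9] proved that, in high dimension, chattering \emph{extremals} can persist under all small perturbations; see also [16], and [17] for three competing Hamiltonians. The end points of these extremals are not prescribed, and it is pointed out in [3] that the optimality of Kupka's extremals had not been established. In the other direction, for certain classes of generic control-affine systems the set of switching times is countable [2, 3], and for generic planar systems it is finite [12, 14]. These results do not decide whether the actual solution of a problem can have infinitely many corners when both the integrand and the boundary data are perturbed arbitrarily.

Our aim is to settle this question for problems \eqref{1.1}, \eqref{1.2} and \eqref{1.3} in all dimensions. Theorem 6.1 concerns problem \eqref{1.1}, \eqref{1.2} with $n\ge1$ and problem \eqref{1.3} with $n\ge2$. It gives an open set of problems, in the class of all smooth data, in which every minimizer passes through a triple degeneracy with $M=0$ and has infinitely many corners. Theorem 7.1 shows that no such open set exists for problem \eqref{1.3} with $n=1$. Thus piecewise smoothness of generalized minimizers is a generic property exactly for the scalar problem without delay.

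The paper is arranged as follows. Section 2 reduces \eqref{1.5}, for integrands close to a three-well model, to a system for five scalar functions. Section 3 gives a formula for the increment of the functional. Section 4 derives two-sided estimates from these tools, and Section 5 uses them to count corners. The main theorem is proved in Section 6, and the scalar problem without delay is studied in Section 7. Section 8 contains an example and comments.

\section{Extremals near a three-well integrand and two lemmas}

We include the short proof of the classical conditions \eqref{1.5}.

\head{Lemma 2.1.} Along a strong local minimum, on each step interval, $P=\av{\cL_V}$ agrees almost everywhere with a Lipschitz function, and \eqref{1.5} holds.

\textbf{Proof.} Variations of $X$ that vanish at the ends of the interval are admissible. Let $q$ be such a smooth variation, and translate $\sigma_s$ by $\varepsilon\dot q(s)$. This gives
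\[
\int(\av{\cL_X}\cdot q+\av{\cL_V}\cdot\dot q)\,ds=0,
\]
which is the Euler equation. Next fix $V'\in\R^d$ and a measurable set $E$. Replace $\sigma_s$ by $(1-\varepsilon)\sigma_s+\varepsilon\delta_{V'}$ for $s\in E$, and translate all the measures by the constant vector of order $\varepsilon$ that restores the end value of $X$. Differentiating at $\varepsilon=+0$ and using the Euler equation, we get
\[
\int_E\bigl[\cL(s,X,V')-P\cdot V'-\av{\cL-P\cdot V}\bigr]ds\ge0 .
\]
Since $E$ and $V'$ are arbitrary, Lemma 2.1 is proved.

\medskip
Let $e_i=\exp(2\pi\sqrt{-1}\,i/3)\in\mathbb C=\R^2$, $i=0,1,2$, and let $U$ be the triangle with these vertices. It contains the disc of radius $1/2$ about the origin, so
\[
\tfrac12|p|\le\eta(p):=\max_i\,p\cdot e_i\le|p|,\qquad p\in\R^2 .
\]
Let $Q=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Fix a smooth radial function $\zeta_0:\R^2\to[0,1]$, equal to $1$ for $|v|\le2$ and to $0$ for $|v|\ge3$, and put
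\[
\Omega(v)=\zeta_0(v)\bigl(|v^3-1|^2-\tfrac12|v|^2\bigr),\qquad v\in\mathbb C .
\]
For $d\ge2$ we regard $\R^2$ as a coordinate plane in $\R^d$, with orthogonal projection $\Pi$. The function
\[
\cW(V)=\tfrac12|V|^2+\Omega(\Pi V)
\]
is nonnegative and has bounded second derivatives. Its only zeros are $e_0,e_1,e_2$, and its Hessian is positive definite at each of them.

In Sections 2--5 we fix a compact interval $J$ and make the following assumption, with $\delta$ small.

\medskip
$(A_\delta)$ \emph{On $J$ we have $\cL=\frac12|X|^2+\cW(V)+\Gamma(s,X,V)$, where $\Gamma$ is smooth and $\|\Gamma\|_{C^2}\le\delta$. The pair $(X,\sigma)$ minimizes $\int_J\av\cL\,ds$ among generalized curves on $J$ with the same end values, and $|X|+|P|\le\delta$ on $J$.}
\medskip

The constants in these sections depend only on $d$, $\Omega$ and the intervals involved.

Write $z=(s,X,P)$. For small $|P|$ and $\delta$, the equation $\cL_V=P$ has one solution $V_i(z)$ near each $e_i$. It is smooth in $z$, and the minimum of $\cL-P\cdot V$ can be attained only at these three points. Put
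\[
H_i=P\cdot V_i-\cL(s,X,V_i),\qquad a_i=\cL_X(s,X,V_i),\qquad n_i=\cL_s(s,X,V_i),
\]
and let $Y_i=\partial_s+V_i\cdot\partial_X+a_i\cdot\partial_P$. By \eqref{1.5},
\[
\sigma_s=\sum_i\lambda_i(s)\delta_{V_i},\qquad \dot z=\sum_i\lambda_iY_i(z),
\]
and $\lambda_i>0$ only if the index $i$ is \emph{active}, that is, $H_i=\max_jH_j$. We encode the weights by $u=\sum\lambda_ie_i\in U$.

For a triple $f_0,f_1,f_2$ of scalars or column vectors set $\bar f=\frac13\sum f_i$ and $\hat f=\frac23\sum f_ie_i^T$. Then $f_i=\bar f+\hat fe_i$ and $\sum\lambda_if_i=\bar f+\hat fu$. Define smooth functions $p,b\in\R^2$ and $G\in\R$ of $z$ by
\begin{equation}\label{2.1}
p=\hat H^T,\qquad b=\hat V^T\bar a-\hat a^T\bar V-\hat n^T,\qquad GQ=\hat V^T\hat a-\hat a^T\hat V .
\end{equation}
The function \eqref{1.6} equals $G\,(e_2-e_0)\cdot Q(e_1-e_0)$, so
\begin{equation}\label{2.2}
M=\tfrac{3\sqrt3}{2}\,G .
\end{equation}

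\head{Lemma 2.2.} Under assumption $(A_\delta)$, the functions $p,b,G$ are $O(\delta)$ along the curve, and
\begin{equation}\label{2.3}
Y_ib=e_i+O(\delta),\qquad Y_iG=O(\delta).
\end{equation}
Almost everywhere on $J$,
\begin{equation}\label{2.4}
\dot p=b+GQu,\qquad \dot b=u+O(\delta),\qquad \dot G=O(\delta),\qquad p\cdot u=\eta(p).
\end{equation}
The derivatives of $\hat V$ and $\hat a$ along the curve are $O(\delta)$.

\textbf{Proof.} Since $H_i=\bar H+p\cdot e_i$, the last relation in \eqref{2.4} is the Weierstrass condition. Since $\cL_V(s,X,V_i)=P$, we have
\[
\dot H_i=-n_i-a_i\cdot\dot X+V_i\cdot\dot P,\qquad \dot X=\bar V+\hat Vu,\qquad \dot P=\bar a+\hat au .
\]
This gives the equation for $p$.

Write $a_j=X+r_j$, where $r_j=\Gamma_X(s,X,V_j)$, and note that $n_j=\Gamma_s(s,X,V_j)$. The quantities $V_j-e_j$, $a_j$, $r_j$, $n_j$, $H_j$ are $O(\delta)$. Differentiation of $\cL_V=P$ yields
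\[
Y_iV_j=\cL_{VV}^{-1}(a_i-\Gamma_{Vs}-\Gamma_{VX}V_i)=O(\delta),
\]
and therefore $Y_ir_j$ and $Y_in_j$ are $O(\delta)$. As $\hat a=\hat r$ and $\bar a=X+\bar r$, formulas \eqref{2.1} give $Y_iG=O(\delta)$ and $Y_ib=\hat V^TV_i+O(\delta)=e_i+O(\delta)$. The other assertions follow by averaging with the weights $\lambda_i$. Lemma 2.2 is proved.

\section{Special variations and a formula for the increment of the functional}

Let $\beta:J\to\R^2$ be Lipschitz, vanish at the ends of $J$, and satisfy $u+\dot\beta\in U$ almost everywhere. Let $\lambda_i'$ be the barycentric coordinates of $u+\dot\beta$. We introduce the variation
\begin{equation}\label{3.1}
X'=X+q,\qquad \sigma'_s=\sum_i\lambda'_i\delta_{V_i+w},\qquad q=\hat V\beta,\qquad w=\dot{\hat V}\beta,
\end{equation}
where the $V_i$ are evaluated along the given curve. The mean of $\sigma'_s$ is $\bar V+\hat V(u+\dot\beta)+w=\dot X+\dot q$. So \eqref{3.1} is a generalized curve with the same end values.

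\head{Lemma 3.1.} Under assumption $(A_\delta)$, the increment of the functional on variation \eqref{3.1} is
\begin{equation}\label{3.2}
\Delta S=\int_J\Bigl[-p\cdot\dot\beta+\tfrac12G\,\beta\cdot Q\dot\beta+\bigl(\tfrac12+O(\delta)\bigr)|\beta|^2\Bigr]ds\ \ge0 .
\end{equation}

\textbf{Proof.} By Lemma 2.2, $|q|=(1+O(\delta))|\beta|$ and $|w|=O(\delta)|\beta|$. Taylor's formula gives
\[
\cL(s,X+q,V_i+w)=P\cdot V_i-H_i+a_i\cdot q+P\cdot w+\bigl(\tfrac12+O(\delta)\bigr)|\beta|^2 .
\]
Multiply by $\lambda'_i$, sum over $i$, and subtract $\sum\lambda_i(P\cdot V_i-H_i)$. Since $\sum\lambda_i'a_i=\dot P+\hat a\dot\beta$, the result is
\[
\frac{d}{ds}(P\cdot q)-p\cdot\dot\beta+\beta\cdot\hat V^T\hat a\,\dot\beta+\bigl(\tfrac12+O(\delta)\bigr)|\beta|^2 .
\]
The first term integrates to zero. The skew part of $\hat V^T\hat a$ is $\frac12GQ$. Its symmetric part has derivative $O(\delta)$, so after integration by parts it contributes $O(\delta)|\beta|^2$ to the integrand. The inequality in \eqref{3.2} follows from minimality. Lemma 3.1 is proved.

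\section{Necessary conditions for a minimum near a triple degeneracy}

All three velocities $V_i$ are contact velocities exactly when $p=0$. We now compare $|p|$ with $G^2$. The first estimate uses only system \eqref{2.4}. Its proof is an instance of the local energy method for free boundaries [1].

\head{Lemma 4.1.} Let $J_1$ be a compact interval in the interior of $J$. If $(A_\delta)$ holds with $\delta$ small enough, then
\begin{equation}\label{4.1}
|b|\le C|G|,\qquad |p|\le CG^2\qquad\text{on }J_1 .
\end{equation}

\textbf{Proof.} Put $\rho=|b|^2+|p|$. Then $|p\cdot b|\le\rho^{3/2}$, and by \eqref{2.4}
\begin{equation}\label{4.2}
\frac d{ds}(p\cdot b)=|b|^2+G\,b\cdot Qu+\eta(p)+O(\delta)|p|\ge\tfrac13\rho-\tfrac12G^2 .
\end{equation}
Fix $s\in J_1$, let $r_0$ be the distance from $J_1$ to the ends of $J$, and set $F(r)=\int_{s-r}^{s+r}\rho$. For small $\delta$ we have $|\dot G|\le1/200$, $200|G(s)|<r_0$ and $F(r_0)<10^{-3}r_0^3$.

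Let $200|G(s)|<r\le r_0$. Then $|G|\le r/100$ on $[s-r,s+r]$. Since $F'(r)=\rho(s+r)+\rho(s-r)$, integration of \eqref{4.2} gives
\[
F(r)\le3F'(r)^{3/2}+3\cdot10^{-4}r^3 .
\]
Wherever $F>10^{-3}r^3$, this implies $F\le5(F')^{3/2}$, and hence
\[
(F^{1/3})'\ge\tfrac13\,5^{-2/3}>\tfrac1{10}.
\]
So if $F^{1/3}-r/10$ were positive at some $r$ in this range, it would stay positive up to $r_0$, which is false. Therefore $F(r)\le10^{-3}r^3$.

In particular, $\rho(s')\le r^2$ for some $s'$ with $|s'-s|\le r$. By \eqref{2.4}, between $s'$ and $s$ we have $|b|\le3r$ and $|\dot p|\le4r$. Thus $|b(s)|\le3r$ and $|p(s)|\le5r^2$. Letting $r$ decrease to $200|G(s)|$, we obtain \eqref{4.1}, including the case $G(s)=0$. Lemma 4.1 is proved.

\medskip
The opposite estimate needs minimality. It is a quantitative form of the condition $M=0$. The last step of the proof identifies an energy with minus a least mean action, as in Mather's theory [4].

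\head{Lemma 4.2.} Let $J_0$ be a compact interval in the interior of $J$. If $(A_\delta)$ holds with $\delta$ small enough, then
\begin{equation}\label{4.3}
|p|\ge G^2/64\qquad\text{on }J_0 .
\end{equation}

\textbf{Proof.} Suppose not. Then there are $\delta_k\to0$, curves satisfying $(A_{\delta_k})$, and points $s_k\in J_0$ at which \eqref{4.3} fails. Put $r_k=|G(s_k)|$, so that $0<r_k\to0$, and define for the $k$-th curve
\[
\xi_k(\tau)=\frac{b(s_k+r_k\tau)}{r_k},\qquad \pi_k(\tau)=\frac{p(s_k+r_k\tau)}{r_k^2},\qquad u_k(\tau)=u(s_k+r_k\tau).
\]
Along a subsequence, $G(s_k+r_k\tau)/r_k$ tends locally uniformly to a constant $\kappa=\pm1$. Apply Lemma 4.1 on an interval containing $J_0$ in its interior. Together with \eqref{2.4}, it allows us to assume that $(\xi_k,\pi_k)$ converges locally uniformly to a bounded Lipschitz pair $(\xi,\pi)$ on $\R$, and that $u_k\to\dot\xi$ weakly$^*$. In the limit,
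\begin{equation}\label{4.4}
\dot\xi\in U,\qquad \dot\pi=\xi+\kappa Q\dot\xi,\qquad \pi\cdot\dot\xi=\eta(\pi),\qquad |\pi(0)|\le\tfrac1{64}.
\end{equation}

First we pass to the limit in \eqref{3.2}. Put
\[
\ell(\zeta,\dot\zeta)=\tfrac12|\zeta|^2+\tfrac\kappa2\,\zeta\cdot Q\dot\zeta .
\]
Let $\zeta$ be a Lipschitz path on $[0,T]$ with $\dot\zeta\in U$ and the same end values as $\xi$. Suppose that it is constant on some interval $E$ of length $1$. Define
\[
\beta_k(0)=0,\qquad \dot\beta_k=\dot\zeta-u_k+\mathbf 1_E\int_0^T(u_k-\dot\xi)\,d\tau .
\]
Then $\beta_k(T)=0$, and $u_k+\dot\beta_k\in U$ for large $k$. Moreover $\beta_k\to\beta:=\zeta-\xi$ uniformly, with weak$^*$ convergence of the derivatives. Insert $r_k\beta_k((s-s_k)/r_k)$, extended by zero, into \eqref{3.2} and divide by $r_k^3$. In the limit, using \eqref{4.4} and integration by parts, we find
\begin{equation}\label{4.5}
0\le\int_0^T\bigl[\dot\pi\cdot\beta+\ell(\beta,\dot\beta)\bigr]d\tau=\int_0^T\bigl[\ell(\zeta,\dot\zeta)-\ell(\xi,\dot\xi)\bigr]d\tau .
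\end{equation}

Next we compare $\xi$ with \emph{loops}, that is, periodic Lipschitz paths with $\dot\zeta\in U$. Let $c_*$ be the infimum of the mean value of $\ell$ over all loops. The circle of radius $1/4$ about the origin, run with speed $1/2$ in the appropriate direction, shows that $c_*\le-1/32$.

Choose $T_j\to\infty$ such that the means of $\frac12|\xi|^2$ and $\frac\kappa2\xi\cdot Q\dot\xi$ over $[0,T_j]$ converge, say to $A_1$ and $A_2$. Given a loop, let $\zeta$ go from $\xi(0)$ to the loop, follow it for all but a bounded time, go to $\xi(T_j)$, and rest there for at least unit time. Then \eqref{4.5} gives $A_1+A_2\le c_*$.

On the other hand, $\xi|_{[0,T_j]}$ can be closed into a loop in bounded time. Also, if $\zeta$ is a loop, then so is $\mu\zeta(\tau/\mu)$ for each $\mu>0$. Hence
\[
A_1+A_2\le c_*\le\mu^2A_1+\mu A_2\qquad\text{for all }\mu>0 .
\]
The right side is thus minimal at $\mu=1$, so $A_2=-2A_1$ and $A_1=-c_*\ge1/32$.

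Finally, for almost every $\tau$ the nonnegative function $\eta(\pi(\cdot))-\pi(\cdot)\cdot\dot\xi(\tau)$ vanishes at $\tau$. So $\frac d{d\tau}\eta(\pi)=\dot\pi\cdot\dot\xi=\xi\cdot\dot\xi$, and $\cE=\eta(\pi)-\frac12|\xi|^2$ is constant. By \eqref{4.4},
\[
\frac d{d\tau}(\pi\cdot\xi)=\cE+\tfrac32|\xi|^2+\kappa\,\xi\cdot Q\dot\xi .
\]
Since $\pi\cdot\xi$ is bounded, averaging gives $\cE=-3A_1-2A_2=A_1\ge1/32$. Thus $|\pi(0)|\ge\eta(\pi(0))\ge1/32$, contrary to \eqref{4.4}. Lemma 4.2 is proved.

\section{The number of corners on an interval}

Lemmas 4.1 and 4.2 lead to the following description, in which no genericity of the perturbation $\Gamma$ is required.

\head{Theorem 5.1.} Let $J_0$ be a compact interval in the interior of $J$. There are $\delta>0$ and $C>0$ such that, under assumption $(A_\delta)$, the following statements hold.

(i) There are three contact velocities at $s\in J_0$ if and only if $G(s)=0$. At such a point $p=b=0$.

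(ii) Let $K\subset J_0$ be a compact interval on which $G\ne0$. Then $K$ splits into finitely many arcs, each using one or two velocities. The number $\mathcal N(K)$ of corners of $X$ in $K$ satisfies
\begin{equation}\label{5.1}
\frac1C\int_K\frac{ds}{|G|}-1\ \le\ \mathcal N(K)\ \le\ C\int_K\frac{ds}{|G|}+C .
\end{equation}

(iii) If $G$ has a zero in $J_0$ and is not identically zero there, then $X$ has infinitely many corners.

\textbf{Proof.} Part (i) follows from \eqref{4.1} and \eqref{4.3}.

We prove (ii). Let $s\in K$. Some index $k$ satisfies
\[
p(s)\cdot e_k\le-\tfrac12|p(s)|\le-G(s)^2/128 .
\]
By \eqref{2.4} and \eqref{4.1}, applied on a slightly larger interval than $J_0$, we have $|\dot p|\le C|G|$. So there is a constant $c\in(0,1)$ such that $p\cdot e_k<0$ on the window $|s'-s|<2c|G(s)|$. There the index $k$ is not active, and $u$ lies on the side $[e_i,e_j]$ opposite to $e_k$.

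Put $e=e_i-e_j$ and $f=H_i-H_j=p\cdot e$. Since $e\cdot Qe=0$, on the window we have
\[
\dot f=e\cdot b+G\,e\cdot Qe_i ,
\]
which is a smooth function of $z$. By \eqref{2.3},
\[
\ddot f=\lambda_ic_i(z)+\lambda_jc_j(z),\qquad c_i=\tfrac32+O(\delta),\qquad c_j=-\tfrac32+O(\delta),
\]
with smooth $c_i,c_j$. Where $f>0$ we have $\lambda_i=1$, and $f$ is strictly convex. Where $f<0$ we have $\lambda_j=1$, and $f$ is strictly concave. Consequently $f$ vanishes between any two of its zeros in the window. If its zero set has interior, then on this set $\ddot f=0$ and
\[
\lambda_i=\frac{-c_j(z)}{c_i(z)-c_j(z)}=\tfrac12+O(\delta).
\]

The window therefore consists of at most three arcs, on each of which $z$ solves a smooth differential equation. On an arc, $u$ is a vertex of $U$ or stays within $O(\delta)$ of the midpoint of a side. Since $\Pi\dot X=u+O(\delta)$, each change from one of these regimes to another is a corner.

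The interval $[s,s+c|G(s)|]$ thus contains at most two corners, and it contributes at least $c/2$ to $\int ds/|G|$. Covering $K$ by consecutive intervals of this form, we get the upper bound in \eqref{5.1}.

Now let $(s,s')\subset K$ contain no corner. On it $u$ is within $O(\delta)$ of a fixed vector of length at least $1/2$. By \eqref{2.4} and \eqref{4.1},
\[
\bigl(\tfrac12-O(\delta)\bigr)(s'-s)\le|b(s')-b(s)|\le C\bigl(2|G(s)|+O(\delta)(s'-s)\bigr).
\]
For small $\delta$ this gives $s'-s\le6C|G(s)|$, and then $|G|\ge\frac12|G(s)|$ on $(s,s')$. So $\int_s^{s'}ds/|G|\le12C$, which yields the lower bound in \eqref{5.1}.

In case (iii), some component of $\{G\ne0\}\cap J_0$ ends at a zero of $G$. As $G$ is Lipschitz, the integral of $1/|G|$ over this component diverges, and \eqref{5.1} applies. Theorem 5.1 is proved.

\section{Stable degeneracy at a point}

We now realize assumption $(A_\delta)$ in the original problems. Components of vectors in $\R^n$ are denoted by $x^1,\dots,x^n$.

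For problem \eqref{1.1}, \eqref{1.2} choose a step interval with $N\ge2$; it exists because $t_1-t_0>h$. For problem \eqref{1.3} with $n\ge2$ take the interval $I$. Let $J$ be a compact interval inside the chosen one. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $J$, and supported inside the chosen interval. In the two cases put, respectively,
\begin{equation}\label{6.1}
\begin{aligned}
L_0&=\tfrac12|x|^2+\tfrac12|\dot x|^2+\chi(t-h)\,\Omega(\dot x^1,\dot y^1),\\
L_0&=\tfrac12|x|^2+\tfrac12|\dot x|^2+\chi(t)\,\Omega(\dot x^1,\dot x^2).
\end{aligned}
\end{equation}
In both cases the function \eqref{1.4} is
\[
\cL_0=\tfrac12|X|^2+\tfrac12|V|^2+\chi(s)\,\Omega(\Pi V).
\]
Here $\Pi X=(x^1(s+h),x^1(s))$ in the first case and $\Pi X=(x^1(s),x^2(s))$ in the second. By the \emph{size} of the boundary data we mean $\|\varphi\|_{C^3}+|x_1|$ or $|x_0|+|x_1|$.

\head{Lemma 6.1.} For each $\delta>0$ there is $\varepsilon>0$ with the following property. Let $L=L_0+g$, where $g$ is smooth and $\|g\|_{C^2}\le\varepsilon$, and let the boundary data have size at most $\varepsilon$. Then a minimizer exists, and every minimizer satisfies $(A_\delta)$ on $J$.

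\textbf{Proof.} Let $\varepsilon\le1$. We have $\cL=\cL_0+\Gamma$ with $\|\Gamma\|_{C^2}\le C\varepsilon$.

First admit all families $\sigma$ with $\int_I\av{|V|^2}ds<\infty$. Along a minimizing sequence this integral is bounded. Hence, for a subsequence, the measures $\sigma_s\,ds$ converge narrowly, their means converge weakly to the mean of the limit, and the functions $x$ converge uniformly. The integrand is continuous and bounded below, so the limit minimizes $S$. The proof of Lemma 2.1 applies to it, because $\cL$ has bounded second derivatives in $(X,V)$. Thus $P$ is bounded. Since $P=\cL_V=V+O(1)$ on $\operatorname{supp}\sigma_s$, the supports are uniformly bounded. So a minimizer exists.

Let $m(s)=\min_V\cL_0(s,0,V)$; it is zero on $J$. The set where this minimum is attained lies in $\R^2$ and is invariant under rotation by $2\pi/3$. Select a point of it measurably, and let $\sigma^0_s$ be the uniform measure on its orbit. This measure has mean zero. Translating $\sigma^0$ by a constant velocity of order $\varepsilon$, we meet the boundary conditions and obtain $\min S\le\int_Im\,ds+C\varepsilon$. Therefore every minimizer satisfies
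\[
\int_J\bigl(\tfrac12|X|^2+\av\cW\bigr)ds\le C\varepsilon .
\]
On $J$ we have $P=\av{\nabla\cW}+O(\varepsilon)$ and $\dot P=X+O(\varepsilon)$. Also $|\nabla\cW|^2\le C\cW$, because $\cW\ge0$ has a bounded Hessian. Hence $\int_J(|P|^2+|\dot P|^2)\,ds\le C\varepsilon$, and $|P|\le C\varepsilon^{1/2}$ on $J$. It follows that $|\dot X|\le C$ on $J$, and then $|X|\le C\varepsilon^{1/3}$. Lemma 6.1 is proved.

\head{Theorem 6.1.} Consider problem \eqref{1.1}, \eqref{1.2} with $n\ge1$, or problem \eqref{1.3} with $n\ge2$, and fix any smooth boundary data. There exist a smooth integrand $L_*$, numbers $\varepsilon,C>0$, and a compact interval $J_0$ inside a step interval, with the following property.

Let $L$ be any smooth integrand with $\|L-L_*\|_{C^2}<\varepsilon$, and let the boundary data differ from the fixed ones by smooth data of size less than $\varepsilon$. Then a minimizer exists in the class of generalized curves, and for every minimizer there is an interior point $\theta_*$ of $J_0$ such that:

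(i) at $\theta_*$ there are exactly three contact velocities, and they satisfy $M=0$; at every other point of $J_0$ there are at most two;

(ii) each compact interval in $J_0\setminus\{\theta_*\}$ splits into finitely many arcs;

(iii) for all small $r>0$, the number of corners of $X$ in each of the sets $J_0\cap\{s\ge\theta_*+r\}$ and $J_0\cap\{s\le\theta_*-r\}$ lies between $C^{-1}\log(1/r)$ and $C\log(1/r)$.

In particular, for every minimizer the function $x(\cdot)$ has infinitely many corners.

\textbf{Proof.} Subtract from $x$ a smooth function satisfying the fixed boundary conditions. This changes $C^2$ norms of perturbations by at most a constant factor. So we may suppose that the fixed data are zero.

Let $J_0$ be a compact interval of positive length in the interior of $J$, with midpoint $\theta$. Let $\psi$ be a smooth function on $\R^2$ with compact support such that $\psi(\alpha,\alpha')=\alpha\alpha'$ for $|\alpha|,|\alpha'|\le4$. In the two cases of \eqref{6.1} put, respectively,
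\[
g_0=\chi(t-h)(t-h-\theta)\,\psi(y^1,\dot x^1),\qquad g_0=\chi(t)(t-\theta)\,\psi(x^2,\dot x^1).
\]
We take $L_*=L_0+\gamma g_0$ with $\gamma>0$, and write $L=L_*+g_1$.

Fix a small $\delta$ for which Theorem 5.1 holds. By Lemma 6.1, for small $\gamma$ and $\varepsilon\le\gamma$ a minimizer exists and every minimizer satisfies $(A_\delta)$. For $s\in J$, $|X|\le1$ and $|V|\le2$ we have
\[
\Gamma=\gamma(s-\theta)(\Pi X)_2(\Pi V)_1+\Gamma_1,\qquad \|\Gamma_1\|_{C^2}\le C_1\varepsilon,
\]
where the subscripts on $\Pi X$ and $\Pi V$ denote coordinates in $\R^2$. Substitution into \eqref{2.1} gives, along the minimizer,
\begin{equation}\label{6.2}
G(s)=\gamma(s-\theta)D(s)+G_1(s),\qquad D=\det(\Pi\hat V).
\end{equation}
By Lemma 2.2 and its proof, $D=1+O(\delta)$, $\dot D=O(\delta)$, and
\[
|G_1|\le C_1\|g_1\|_{C^1},\qquad |\dot G_1|\le C_1\|g_1\|_{C^2},
\]
with $C_1$ independent of $\gamma$.

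Choose first $\delta$, then $\gamma$, and then $\varepsilon/\gamma$ small enough. Then $G$ has opposite signs at the ends of $J_0$, and $\gamma/2\le\dot G\le2\gamma$. So $G$ has exactly one zero $\theta_*$ in $J_0$, and
\[
\tfrac12\gamma|s-\theta_*|\le|G(s)|\le2\gamma|s-\theta_*| .
\]
Statements (i)--(iii) now follow from Theorem 5.1 and \eqref{2.2}. Theorem 6.1 is proved.

\section{The scalar problem without delay}

In this section $n=1$ and $L=L(t,x,v)$. The next statement is an analogue, for nonconvex integrands, of the results [12, 14] on planar time-optimal problems.

\head{Theorem 7.1.} There is a residual set of integrands $L\in C^\infty(\R^3)$, in the Whitney $C^\infty$ topology, with the following property. For any boundary data, every generalized curve that is a strong local minimum in problem \eqref{1.3} consists of finitely many open arcs and their end points. Each arc uses one or two velocities, and $x(\cdot)\in KC^1$.

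\textbf{Proof.} We show that each $\theta\in[t_0,t_1)$ is the left end of such an arc, and that $\dot x$ has a right limit at $\theta$. Time reversal and compactness then give the theorem. We take $\theta=0$ and $x(0)=0$.

\emph{Step 1: the residual set.} For contact velocities $v_1,\dots,v_m$ at a point $(t,x)$ put
\[
K_{ij}=L_t(t,x,v_i)+L_x(t,x,v_i)v_j,\qquad B=K^T-K .
\]
Call $v_i$ \emph{regular} if $L_{vv}(t,x,v_i)>0$. For regular contact velocities define $H_i$ and $Y_i$ as in Section 2. For two of them, the function $f=H_1-H_2$ satisfies $Y_1f=Y_2f=B_{12}$. Put $c_i=Y_iB_{12}$.

At a contact velocity $v_*$ that is not regular we have $L_{vv}=L_{vvv}=0$. Suppose that $L_{vvvv}>0$ there. Solve $L_{vvv}=0$ for $v=\tilde v(t,x)$, and straighten the flow of $\dot x=\tilde v$ by a change of $x$ that is the identity at $t=0$. Then subtract a total derivative to make $L_v(t,x,0)=0$. In the new variables $v_*=0$ and
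\begin{equation}\label{7.1}
L=A(t,x)+k(t,x)v^2+D(t,x,v)v^4,\qquad k(0,0)=0,\quad D(0,0,0)>0 .
\end{equation}
With all values taken at the origin, put
\[
\omega=-\frac{k_t}{2D},\qquad \nu=\tfrac12(A_{xt}+k_x\omega)-D_v\omega^2 .
\]

A tuple $(t,x,v_1,\dots,v_m)$ has $m+2$ parameters, and the existence of a common tangent at the $v_i$ imposes $2(m-1)$ equations. By the multijet transversality theorem [8, Chapter II, Theorem 4.13], for a residual set of $L$ we have $m\le4$, and no such tuple satisfies more than $4-m$ further independent equations from a given finite list of equations on the jets. Hence, for a residual set of $L$, there are at most four contact velocities at any point, and:

(G1) $B_{ij}=0$ for at most one pair of distinct contact velocities, and both velocities of such a pair are regular;

(G2) for such a pair, numbered in either order, $c_1=0$ implies $c_2\ne0$ and $Y_1c_1\ne0$;

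(G3) at a contact velocity that is not regular, $L_{vvvv}>0$; if also $A_x=0$, then $k_t\ne0$ and $\nu\ne0$.

We check the independence of the equations involved. In (G1) they are solved for distinct coordinates among $L_t(v_j)$, $L_{vv}(v_j)$, $L_{vvv}(v_j)$. For (G2), add to $L$ near $v_2$ a polynomial in $(t,x)$ vanishing at the point. Polynomials in $t$ change $Y_1f$, $Y_1^2f$, $Y_1^3f$ independently. A quadratic form with Hessian $\Psi$ keeps $B_{12}$ and changes $c_i$ by $\Psi[(1,v_1),(1,v_i)]$, $i=1,2$, and these two numbers are independent. For (G3), if $L_{vvvv}=0$ at a minimum that is not regular, then $L_{vvvvv}=0$, which makes four equations. Finally, adding a function of $(t,x)$ changes only $A$ in \eqref{7.1}, and does so arbitrarily, while adding a multiple of $t(v-v_*)^2$ changes $k_t$.

\emph{Step 2: reduction to one or two velocities.} Subtracting an affine function of $v$ from $L$, we may suppose that $P(0)=0$ and $L(0,0,v)\ge0$, with zeros $v_1,\dots,v_m$. Take a compact interval $\mathcal V$ containing all the supports and small disjoint closed neighbourhoods $\mathcal V_i$ of the $v_i$. As $t\to0$, the contact velocities in $\mathcal V$ approach the set $\{v_i\}$. Let $\lambda_i(t)=\sigma_t(\mathcal V_i)$ and $\Lambda(t)=\int_0^t\lambda$. Then
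\[
t=\sum\Lambda_j,\qquad x=\sum\Lambda_jv_j+o(t),\qquad P=\sum\Lambda_jL_x(0,0,v_j)+o(t).
\]
The function $H(t)=\max_{\mathcal V}(Pv-L)$ is Lipschitz. Almost everywhere its derivative equals $\dot Pv-L_t-L_x\dot x$ for each $v\in\operatorname{supp}\sigma_t$, and averaging gives $\dot H=-\av{L_t}$. Expanding to first order, we obtain
\begin{equation}\label{7.2}
w_i(t):=\max_{\mathcal V_i}(Pv-L)-H(t)=(B\Lambda(t))_i+o(t),\qquad w_i\le0,\qquad \lambda\cdot w=0 .
\end{equation}

Let $\mathcal M$ be the set of limit points of $\Lambda(t)/t$ as $t\to+0$. It is a compact connected subset of the simplex. For $\mu\in\mathcal M$ we have $B\mu\le0$ and $\mu^TB\mu=0$. So the support of $\mu$ lies in $I(\mu)=\{i:(B\mu)_i=0\}$.

We claim that if $\mu$ is not a vertex, then $B_{ij}=0$ for all $i,j\in I(\mu)$. The proof is a version of the mirror argument of [10, 11]. Since $L(0,0,v)\ge0$,
\begin{equation}\label{7.3}
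\int_0^T\av L\,dt\ge\tfrac12\Lambda(T)^TK\Lambda(T)-\tfrac12\int_0^T\dot\Lambda^TB\Lambda\,dt+o(T^2),
\end{equation}
because the right side is $\int_0^T\dot\Lambda^TK\Lambda\,dt+o(T^2)$. For broken lines with slopes $v_i$, the same expansion is an equality. By \eqref{7.2}, for our curve the last integral in \eqref{7.3} is $o(T^2)$.

Let $T\to0$ along a sequence with $\Lambda(T)/T\to\mu$. As $\mu$ is not a vertex, there is a probability vector $\mu'$ with support exactly $I(\mu)$ and $\sum\mu_i'v_i=\sum\mu_iv_i$. Then $K\mu'=K\mu$ and $\mu'^TB\mu=0$, whence $\mu'^TK\mu'=\mu^TK\mu$. Join $(0,0)$ to $(T,x(T))$ by a broken line which uses the slopes $v_i$, $i\in I(\mu)$, for the times $T(\mu'_i+o(1))$, in any order $\prec$. Minimality and \eqref{7.3} give
\[
\sum_{j\prec i}\mu'_i\mu'_jB_{ij}\le0 .
\]
Reversing the order changes the sign, so the sum vanishes for every order. Exchanging two neighbours $i,j$ now gives $B_{ij}=0$, as claimed.

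By (G1) and connectedness, there are two possibilities. Either $\mathcal M$ is a single vertex $\mu$ and $I(\mu)$ has one element, or $I(\mu)$ is the exceptional pair of (G1) for all $\mu\in\mathcal M$. By \eqref{7.2}, all the other $w_i$ are negative for small $t>0$. If only one regular velocity remains, the curve solves a smooth differential equation and we are done. The other two cases are treated next.

\emph{Step 3: two regular velocities with $B_{12}=0$.} Here $f(0)=\dot f(0)=0$ and $\ddot f=\lambda_1c_1+\lambda_2c_2$. Also $\lambda_1=1$ where $f>0$, and $\lambda_2=1$ where $f<0$. By (G2) we may assume $c_2(0)\ne0$.

If $f\ne0$ for small $t>0$, we have an arc with one velocity. If $f\equiv0$ for small $t>0$, then $c_1(0)\ne c_2(0)$, the equation $\ddot f=0$ determines the weights as smooth functions of $z$, and we again have an arc. Suppose that neither holds. Then both zeros of $f$ and components of $\{f\ne0\}$ accumulate at $0$.

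Suppose first that $c_1(0)=0$. Then
\begin{equation}\label{7.4}
\dot f(t)=\int_0^tc_2\lambda_2\,dt+O(t^2).
\end{equation}
If $c_2<0$, concavity excludes components of $\{f<0\}$ near $0$. If $c_2>0$, then on such a component $(\alpha,\alpha')$ we have $0\ge\dot f(\alpha)\ge-C\alpha^2$ by \eqref{7.4}. As $\ddot f=c_2$ lies between positive constants there, $|\dot f|\le C\alpha^2$ on the whole component. Moreover $\dot f=0$ almost everywhere on $\{f=0\}$. Thus $\dot f(t)=O(t^2)$ for almost all $t$ with $\lambda_2(t)>0$. By \eqref{7.4}, $\Lambda_2(t)=O(t^2)$ for these $t$, and hence for all small $t$. Consequently
\begin{equation}\label{7.5}
\dot f=O(t^2),\qquad c_1(t)=c't+O(t^2),\qquad c'=Y_1c_1(0)\ne0 .
\end{equation}

So, whether or not $c_1(0)=0$, both $c_1$ and $c_2$ have fixed signs for small $t>0$. If the signs agree, $f$ is strictly convex or strictly concave. If $c_1>0>c_2$, then $f$ vanishes between any two zeros. Both alternatives contradict our supposition, so $c_1<0<c_2$. With $f^\pm=\max(\pm f,0)$, the nonnegative function
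\[
\cE=\tfrac12\dot f^2-c_1f^++c_2f^-
\]
satisfies $\dot\cE=-\dot c_1f^++\dot c_2f^-$. If $c_1(0)\ne0$, then $\dot\cE\le C\cE$ and $\cE(0)=0$. If $c_1(0)=0$, then $\dot c_1=c'+o(1)$ where $f>0$, and \eqref{7.5} gives $\dot\cE\le2\cE/t$ and $\cE=O(t^3)$. In both cases $\cE\equiv0$, so $f\equiv0$. This is a contradiction.

\emph{Step 4: one velocity that is not regular.} Use the form \eqref{7.1}, in which $P(0)=0$. The remaining contact velocities $v$ tend to $0$ as $t\to0$. So $\dot x\to0$, $x=o(t)$ and $k=k_tt+o(t)$. They satisfy
\[
P=2kv+(4D+o(1))v^3,\qquad |v|\le C(t^{1/2}+|P|^{1/3}).
\]
Near $v=0$ we have $L_{vv}=2k+(12D+o(1))v^2$, and $\dot P=\av{A_x+k_xv^2+D_xv^4}$. It suffices to show that, for small $t>0$, these contact velocities lie in one interval on which $L_{vv}>0$. Then there is only one of them, it is regular, and we have an arc.

If $A_x(0)\ne0$, then $P\sim A_xt$ and $4Dv^3\sim A_xt$, so the assertion holds. If $A_x(0)=0$ and $k_t>0$, it holds because $k>0$.

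Let $A_x(0)=0$ and $k_t<0$. From $v=O(t^{1/3})$ we get $P=O(t^{5/3})$, and then $v=O(t^{1/2})$. For $v=t^{1/2}\upsilon$ with bounded $\upsilon$,
\[
L-A-Pv=t^2\bigl(k_t\upsilon^2+D\upsilon^4+o(1)\bigr).
\]
So the contact velocities satisfy $v^2=\omega t+o(t)$. Hence $P=\frac12(A_{xt}+k_x\omega)t^2+o(t^2)$. Comparing the values of $L-Pv$ at $v$ and $-v$, we find
\[
0\le2v\bigl(P-D_vv^4+o(t^2)\bigr)=2vt^2(\nu+o(1)).
\]
Thus $v\sim(\omega t)^{1/2}\operatorname{sign}\nu$, and near this value $L_{vv}=(-4k_t+o(1))t>0$. By (G3), all cases have been covered. Theorem 7.1 is proved.

\section{Example and discussion}

\head{Example 8.1.} Let $n=1$ and $h=1$. Let $\chi$ be a cut-off function supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Consider the problem
\[
\int_0^2\Bigl\{\tfrac12x^2+\tfrac12\dot x^2+\chi(t-1)\bigl[\Omega(\dot x,\dot y)+\gamma(t-\tfrac32)\psi(y,\dot x)\bigr]\Bigr\}dt\to\min,
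\]
\[
x(t)=0,\quad t\in[-1,0],\qquad x(2)=0,
\]
with $\Omega$ and $\psi$ as above.

For $\gamma=0$, the function $x=0$ with the measures $\sigma^0$ of Lemma 6.1 is a minimizer. For $\gamma>0$ it still satisfies the Euler equation and the Weierstrass condition, with $P=0$. On $[\frac14,\frac34]$ it has three contact velocities, and $G=\gamma(s-\frac12)$. So the condition $M=0$ holds there only at $s=\frac12$, and for small $\gamma$ Theorem 5.1(i) rejects this extremal.

Theorem 6.1 tells us what replaces it. For small $\gamma>0$, every minimizer keeps the triple degeneracy at one point near $s=\frac12$, and approaches this point from both sides through infinitely many corners. The same is true after any sufficiently small smooth change of the integrand and the boundary data.

\medskip
We close with three comments.

(a) At $\theta_*$ five scalar equalities hold at once: $p=0$, $b=0$ and $G=0$. A count of equations would suggest that this is exceptional. Lemma 4.1 explains why it is not: along a minimizer, the single equality $G=0$ forces the other four.

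(b) To obtain infinitely many corners, only a change of sign of $G$ is needed. By \eqref{6.2} and Theorem 5.1(iii), it suffices that $\|g_1\|_{C^1}$ be small compared with $\gamma$, while $\gamma$, $\|g_1\|_{C^2}$ and the size of the boundary data stay below a fixed constant.

(c) The minimizers in Theorem 6.1 are generalized curves, and their arcs may mix two velocities. By fact (a) of Section 1, the infimum over $KC^1$ is not attained in these problems. We do not claim that it is attained by an ordinary Lipschitz function. Whether a $C^2$-open set of integrands can have ordinary minimizers with infinitely many corners is not decided here.

\begin{thebibliography}{99}

\bibitem{1} S.N. Antontsev, J.I. D\'iaz, S. Shmarev, \emph{Energy Methods for Free Boundary Problems}, Birkh\"auser, 2002.

\bibitem{2} F. Boarotto, Y. Chitour, M. Sigalotti, Fuller singularities for generic control-affine systems with an even number of controls, arXiv:1909.01061.

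\bibitem{3} F. Boarotto, M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, arXiv:1705.10055.

\bibitem{4} M.J. Dias Carneiro, On minimizing measures of the action of autonomous Lagrangians, \emph{Nonlinearity} 8 (1995).

\bibitem{5} Y. Chitour, F. Jean, E. Tr\'elat, Singular trajectories of control-affine systems, \emph{SIAM J. Control Optim.} 47 (2008).

\bibitem{6} A.T. Fuller, Relay control systems optimized for various performance criteria, \emph{Proc. First IFAC Congress}, Moscow, 1960.

\bibitem{7} B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, \emph{SIAM J. Control} 4 (1966).

\bibitem{8} M. Golubitsky, V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{9} I. Kupka, The ubiquity of Fuller's phenomenon, in \emph{Nonlinear Controllability and Optimal Control}, Dekker, 1990.

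\bibitem{10} M.J. Mardanov, T.K. Melikov, G.V. Hajiyeva, Necessary conditions for a minimum in variational problems with delay in the presence of degeneracies, arXiv:2410.22885.

\bibitem{11} M.J. Mardanov, T.K. Melikov, S.T. Melik, Necessary conditions for a minimum in classical calculus of variation problems in the presence of various degenerations, arXiv:2107.12010.

\bibitem{12} B. Piccoli, Regular time-optimal syntheses for smooth planar vector fields, \emph{Rend. Sem. Mat. Univ. Padova} 95 (1996).

\bibitem{13} J.F. Rosenblueth, R.B. Vinter, Relaxation procedures for time delay systems, \emph{J. Math. Anal. Appl.} 162 (1991).

\bibitem{14} H.J. Sussmann, The structure of time-optimal trajectories for single-input systems in the plane: the $C^\infty$ nonsingular case, \emph{SIAM J. Control Optim.} 25 (1987).

\bibitem{15} L.C. Young, \emph{Lectures on the Calculus of Variations and Optimal Control Theory}, Saunders, 1969.

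\bibitem{16} M.I. Zelikin, V.F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\bibitem{17} M.I. Zelikin, L.V. Lokutsievskii, R. Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, \emph{J. Math. Sci.} 221 (2017).

\end{thebibliography}

\end{document}
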